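\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\1{\mathbf 1}
\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\mP{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convergence rate bounds for synchronous push-sum gossip without transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a family of upper bounds on the almost sure convergence rate of i.i.d.\ synchronous push-sum gossip on an arbitrary strongly connected network of $N$ agents. Each bound is evaluated with $N\times N$ matrices. Explicit members of the family are at least as strong as the bounds of Gerencs\'er and Kornyik, and one of them is always negative. The infimum of the family is at most the Kronecker square bound of Gerencs\'er, and it is strictly smaller for almost every choice of message probabilities that does not minimize the latter. The gain can be an arbitrarily large factor. We also disprove the conjecture that the spectral bound for transitive networks holds for all regular graphs. For every transmitted proportion $q\in(0,1)$ other than $1/2$, it fails by a fixed margin on arbitrarily large graphs of a fixed degree.
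\end{abstract}

\section{Introduction}

Push-sum \cite{KDG}, also studied as weighted gossip \cite{BBTTV}, lets the agents of a network compute the average of their inputs through one-way messages. Every agent holds a value and a weight, passes on the same share of both, and uses their ratio as its estimate. The estimates converge exponentially fast, and the exponent measures the efficiency of the scheme.

Iutzeler, Ciblat and Hachem \cite{ICH} approached this exponent through second moments. Gerencs\'er and Gerencs\'er \cite{GG} identified the almost sure (a.s.) rate as a gap between Lyapunov exponents, which are hard to compute in general \cite{TB}. General bounds on Lyapunov exponents are available through convex optimization \cite{PJ,SFR}, but they average a logarithm over all possible update matrices, and for synchronous gossip there are typically exponentially many of these. Gerencs\'er \cite{G} proved an a.s.\ bound $\eta$ given by the spectral radius of an $N^2\times N^2$ matrix built from the Kronecker square of one update. It has since been extended to Markovian updates and adapted to sparse computation \cite{GK3}, and it remains the benchmark for accuracy.

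For synchronous gossip, where each agent sends one message in each round, Gerencs\'er and Kornyik \cite{GK} obtained bounds that need only $N\times N$ matrices. Their general bound can be positive, and then it says nothing. Their bound for symmetric transitive networks, extended to other protocols in \cite{GK2}, is much more accurate. On the basis of simulations they conjectured that it holds without transitivity, in particular for regular graphs \cite[Conjecture 1]{GK}.

We remove the symmetry assumptions from the accurate bound. For reversible networks this amounts to replacing the eigenvalue distribution by the spectral measures seen from the individual vertices. We show that some such change is necessary, because the conjecture is false. We also combine the bound with a change of the message probabilities, which takes it below $\eta$.

Two known ideas are used. The first is the reduction of mean square stability to a nonnegative matrix indexed by the noise sources. This comes from stochastic control, see \cite{E,BF}, and \cite{WE} for consensus. The second is Morita's constrained annealing \cite{M}, see also \cite{PPS,CG}, of which our change of probabilities is an instance.

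Section \ref{sec:main} sets up the model and states the results. Section \ref{sec:tools} collects the second moment tools, and the proofs follow in Section \ref{sec:proofs}. Section \ref{sec:ex} compares the bounds on examples, and Section \ref{sec:conc} lists what remains open.

\section{Main results}\label{sec:main}

Throughout, $N\ge2$, $q\in(0,1)$, and $P=(p_{ij})$ is an irreducible row-stochastic $N\times N$ matrix with stationary distribution $\pi$. The updates $K(t)$ are independent copies of
$$K=(1-q)I+q\sum_i e_ie_{\beta_i}^\top,$$
where the recipients $\beta_i$ are independent and $\mP(\beta_i=j)=p_{ij}$. Starting from $x(0)\in\mR^N$ with average $\bar x$ and from $w(0)=\1$, we set $x(t)^\top=x(t-1)^\top K(t)$ and $w(t)^\top=w(t-1)^\top K(t)$. The quantities of interest are
$$\err(t)=\max_i\left|\frac{x_i(t)}{w_i(t)}-\bar x\right|,\qquad \gamma=\limsup_{t\to\infty}\frac1t\log\err(t).$$

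Write $J=\1\1^\top/N$ and $P_q=(1-q)I+qP$, and let $\rho$ denote the spectral radius. Let $\sigma<1$ be the largest modulus of an eigenvalue of $P_q$ other than $1$. If $P$ is reversible, its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, and $\lambda_{q,k}=1-q+q\lambda_k$. We put
$$F(\lambda)=F(\xi;\lambda)=\frac{q^2(1-\lambda^2)}{\xi-(1-q+q\lambda)^2},\qquad \bar g(\xi)=\frac1N\sum_{k>1}F(\xi;\lambda_k).$$

The bound of \cite{G} is $\gamma\le\eta(P):=\frac12\log\rho\big((I-J)^{\otimes2}\,\mE K^{\otimes2}\big)$ a.s. Theorem 1 of \cite{GK} gives $\gamma\le\frac12\log\xi_{\rm gen}$ in general and $\gamma\le\frac12\log\xi_{\rm sym}$ for symmetric $P$, where
\begin{align*}
\xi_{\rm gen}&=\rho\Big((I-J)\big(P_q^\top P_q+q^2(\dg(P^\top\1)-P^\top P)\big)(I-J)\Big),\\
\xi_{\rm sym}&=(1-q)^2+2q(1-q)\lambda_2+q^2 .
\end{align*}
Theorem 2 of \cite{GK} gives $\gamma\le\frac12\log\xi_1$ for symmetric and transitive $P$, where $\xi_1$ is the largest root of the polynomial $(1-\bar g(\xi))\prod_{k>1}(\xi-\lambda_{q,k}^2)$.

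We now define our bound. For a vector $h$ with positive entries and $\xi>\sigma^2$, let $X(\xi)$ be the unique symmetric solution of the discrete Lyapunov equation
\begin{equation}\label{eq:stein}
\xi X-P_q^\top XP_q=q^2\big(\dg(P^\top h)-P^\top\dg(h)P\big),\qquad X\1=0,
\end{equation}
and set
$$\xi(P,h)=\inf\{\xi>\sigma^2:\ X(\xi)_{jj}\le h_j\text{ for all }j\}.$$
The diagonal of $X(\xi)$ is nonincreasing in $\xi$, so $\xi(P,h)$ can be found by bisection, with $O(N^3)$ operations per step \cite{B}. We write $R\sim P$ if $R=(r_{ij})$ is row-stochastic and has its positive entries in the same positions as $P$. In this case we put $D(P\|R)=\sum_{p_{ij}>0}p_{ij}\log(p_{ij}/r_{ij})$.

\begin{theorem}\label{thm:general}
For every $R\sim P$ and every positive vector $h$,
\begin{equation}\label{eq:main}
\gamma\le\frac12\log\xi(R,h)+\frac12D(P\|R)\qquad a.s.
\end{equation}
Hence $\gamma\le\eta_*(P)$ a.s., where $\eta_*(P)$ is the infimum of the right hand side over $R$ and $h$. Moreover:
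\begin{enumerate}
\item[(i)] $\xi(P,\1)\le\xi_{\rm gen}$ and $\xi(P,\pi)<1$.
\item[(ii)] $\inf_h\xi(P,h)=e^{2\eta(P)}$, so $\eta_*(P)\le\eta(P)$.
\item[(iii)] Let $\mathcal P$ be the set of row-stochastic matrices that have a given irreducible pattern of positive entries and lie in a given affine space. For Lebesgue almost every $P\in\mathcal P$, either $P$ minimizes $\eta$ on $\mathcal P$, or $\eta_*(P)<\eta(P)$.
\end{enumerate}
\end{theorem}

In (iii) we may take all message probabilities on a given graph. We may also take only the symmetric ones that are invariant under a transitive group, which is the setting of \cite[Theorem 2]{GK}. Proposition \ref{prop:slow} in Section \ref{sec:ex} shows that the ratio $\eta_*/\eta$ is unbounded.

For reversible $P$, which includes the uniform choice of a neighbor on any connected undirected graph, the choice $R=P$, $h=\pi$ has a spectral form.

\begin{theorem}\label{thm:rev}
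Let $P$ be reversible, and let $\phi_1,\dots,\phi_N$ be orthonormal eigenvectors of the symmetric matrix $\dg(\pi)^{1/2}P\dg(\pi)^{-1/2}$, belonging to $\lambda_1,\dots,\lambda_N$. Put
$$g_j(\xi)=\sum_{k>1}\phi_k(j)^2F(\xi;\lambda_k),\qquad \xi_{\rm loc}=\inf\{\xi>\sigma^2:\ \max_jg_j(\xi)\le1\}.$$
Then $\xi_{\rm loc}=\xi(P,\pi)$, so $\gamma\le\frac12\log\xi_{\rm loc}$ a.s. We have $\xi_{\rm loc}\le\xi_{\rm sym}$, strictly if $N\ge3$. If $P$ is symmetric and each of its powers has constant diagonal, in particular if it is symmetric and transitive, then $\xi_{\rm loc}=\xi_1$.
\end{theorem}

For regular graphs we can avoid the eigenvectors, and only a quadratic equation is left.

\begin{cor}\label{cor:reg}
Let recipients be chosen uniformly on a connected simple $d$-regular graph that is not complete. Put $m_0=1-1/N$, $m_1=-1/N$, $m_2=1/d-1/N$, and
$$\theta=\frac{\lambda_2m_1-m_2}{\lambda_2m_0-m_1},\qquad \omega=\frac{\lambda_2m_0-m_1}{\lambda_2-\theta},$$
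$$\xi_{\rm reg}=\inf\big\{\xi>\max(\lambda_{q,2}^2,(1-2q)^2):\ (m_0-\omega)F(\xi;\lambda_2)+\omega F(\xi;\theta)\le1\big\}.$$
Then $\xi_{\rm loc}\le\xi_{\rm reg}<\xi_{\rm sym}$, and so $\gamma\le\frac12\log\xi_{\rm reg}$ a.s.
\end{cor}

The function $\bar g$ is the average of the $g_j$. Conjecture 1 of \cite{GK} therefore says that for symmetric $P$ the maximum in Theorem \ref{thm:rev} can be replaced by the average. This is false.

\begin{theorem}\label{thm:counter}
For every $q\in(0,1)\setminus\{1/2\}$ there are an integer $d$, a constant $c>0$ and arbitrarily large connected simple $d$-regular graphs with the following property. If recipients are chosen uniformly, then for every nonconstant $x(0)$,
$$\liminf_{t\to\infty}\frac1t\log\err(t)\ge\frac12\log\xi_1+c\qquad a.s.$$
\end{theorem}

\section{Tools}\label{sec:tools}

Unmarked norms are Euclidean norms and the corresponding operator norms, and $\preceq$ is the positive semidefinite order. Let $H(t)=K(1)\cdots K(t)$ and
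$$z(t)=x(t)-\bar xw(t)=H(t)^\top(I-J)x(0)\in\1^\perp .$$
The weights are positive and sum to $N$, so
\begin{equation}\label{eq:err}
\|z(t)\|_\infty/N\le\err(t)\le\|z(t)\|_\infty/\min_iw_i(t).
\end{equation}
For i.i.d.\ stochastic updates with finitely many values, positive diagonal and irreducible mean, $\frac1t\log\min_iw_i(t)\to0$ a.s.\ \cite[Proposition 5 and Lemma 10]{G}. It is thus enough to study $\|z(t)\|$.

Since $KJ=J$, the matrix $(I-J)H(t)$ is the product of the independent factors $(I-J)K(n)$. The expectation of its Kronecker square is therefore $\big((I-J)^{\otimes2}\mE K^{\otimes2}\big)^t$. The number $\mE\|(I-J)H(t)\|_F^2$ is a sum of entries of this power, and it bounds the modulus of every entry. Gelfand's formula and Jensen's inequality give
\begin{equation}\label{eq:eta}
e^{2\eta(P)}=\lim_{t\to\infty}\big(\mE\|(I-J)H(t)\|_F^2\big)^{1/t}\ge\sigma^2 .
\end{equation}

Let $p_i=P^\top e_i$ and $\eps_i=e_{\beta_i}-p_i$. The vectors $\eps_i\in\1^\perp$ are independent and centered, with covariance matrices $C_i=\dg(p_i)-p_ip_i^\top$. From $K=P_q+q\sum_ie_i\eps_i^\top$ we get the following form of the operator $\Phi^*$ of \cite{GK}:
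\begin{equation}\label{eq:phi}
\Phi^*(Z):=\mE K^\top ZK=P_q^\top ZP_q+q^2\sum_iZ_{ii}C_i .
\end{equation}
The right hand side of \eqref{eq:stein} is $q^2\sum_ih_iC_i$. On the symmetric matrices that annihilate $\1$, the map $X\mapsto P_q^\top XP_q$ has spectral radius $\sigma^2$. So for $\xi>\sigma^2$ the solution of \eqref{eq:stein} is indeed unique, and
\begin{equation}\label{eq:series}
X(\xi)=q^2\sum_{n\ge0}\xi^{-n-1}(P_q^\top)^n\Big(\sum_ih_iC_i\Big)P_q^n .
\end{equation}
Its diagonal is $h^\top M(\xi)$, where $M(\xi)$ is the nonnegative $N\times N$ matrix
\begin{equation}\label{eq:M}
M(\xi)_{ij}=q^2\sum_{n\ge0}\xi^{-n-1}\,\mE\big(\eps_i^\top P_q^ne_j\big)^2 .
\end{equation}

The next identity will give both the upper and the lower bounds.

\begin{lemma}\label{lem:Q}
For $\xi>\sigma^2$ and a positive vector $v$, the quadratic form
$$Q_v(z)=\sum_{n\ge0}\xi^{-n-1}\sum_jv_j\big(z^\top P_q^ne_j\big)^2$$
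is finite and positive definite on $\1^\perp$, and for $z\in\1^\perp$,
$$\mE Q_v(K^\top z)=\xi Q_v(z)+\sum_i\big(M(\xi)v-v\big)_i\,z_i^2 .$$
\end{lemma}
\begin{proof}
The series converges because $P_q^\top$ has spectral radius $\sigma$ on $\1^\perp$, and the term $n=0$ is positive definite. From $K^\top z=P_q^\top z+q\sum_iz_i\eps_i$ we get
$$\mE Q_v(K^\top z)=Q_v(P_q^\top z)+q^2\sum_iz_i^2\,\mE Q_v(\eps_i).$$
Shifting $n$ gives $Q_v(P_q^\top z)=\xi Q_v(z)-\sum_iv_iz_i^2$. By \eqref{eq:M}, $q^2\mE Q_v(\eps_i)=(M(\xi)v)_i$.
\end{proof}

\begin{lemma}\label{lem:Z}
Let $Z$ be symmetric with $Z\1=0$ and with positive diagonal $h$. If $\xi>\sigma^2$ and $\Phi^*(Z)\preceq\xi Z$, then $\xi(P,h)\le\xi$.
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, $q^2\sum_ih_iC_i\preceq\xi Z-P_q^\top ZP_q$. Multiply by $\xi^{-n-1}(P_q^\top)^n$ on the left and by $P_q^n$ on the right, and sum over $n$. The right side telescopes, so $X(\xi)\preceq Z$. Now compare the diagonals.
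\end{proof}

We also need a property of $F$ and of its variants
$$F_c(\lambda)=\frac{q^2(c-\lambda^2)}{\xi-(1-q+q\lambda)^2}=\frac{c-\lambda^2}{(a_\xi-\lambda)(b_\xi+\lambda)},\qquad a_\xi=\frac{\sqrt\xi-1+q}q,\quad b_\xi=\frac{\sqrt\xi+1-q}q .$$
Note that $F=F_1$.

\begin{lemma}\label{lem:F}
On the interval $(-b_\xi,a_\xi)$,
$$F_c'''(\lambda)=\frac6{a_\xi+b_\xi}\left(\frac{c-a_\xi^2}{(a_\xi-\lambda)^4}+\frac{b_\xi^2-c}{(b_\xi+\lambda)^4}\right).$$
In particular $F'''\ge0$ there whenever $(1-2q)^2<\xi\le1$.
\end{lemma}
\begin{proof}
Dropping the index $\xi$, we have $F_c(\lambda)=1+\frac1{a+b}\big(\frac{c-a^2}{a-\lambda}+\frac{c-b^2}{b+\lambda}\big)$, which we differentiate. If $|1-2q|<\sqrt\xi\le1$, then $|a|\le1\le b$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We begin with (ii). Let $\xi>\xi(P,h)$. There is $\xi'\in(\sigma^2,\xi)$ with $h^\top M(\xi')\le h^\top$ entrywise. Since $M(\xi)\le(\xi'/\xi)M(\xi')$ entrywise, $\rho(M(\xi))<1$. Hence $v=\sum_{k\ge0}M(\xi)^k\1$ is a positive vector with $M(\xi)v\le v$. Lemma \ref{lem:Q} gives $\mE\|z(t)\|^2=O(\xi^t)$ for every $x(0)$, so $e^{2\eta(P)}\le\xi$ by \eqref{eq:eta}.

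Conversely, let $\xi>e^{2\eta(P)}$. The matrix $(\Phi^*)^t(I-J)$ is positive semidefinite, annihilates $\1$, and has trace $\mE\|(I-J)H(t)\|_F^2$. Thus $Z=\sum_{t\ge0}\xi^{-t}(\Phi^*)^t(I-J)$ converges, and it satisfies $Z\succeq I-J$ and $\Phi^*(Z)\preceq\xi Z$. Lemma \ref{lem:Z} provides $h$ with $\xi(P,h)\le\xi$. This proves (ii). Applying it to each $R\sim P$ we get
\begin{equation}\label{eq:etastar}
\eta_*(P)=\inf_{R\sim P}\Big(\eta(R)+\tfrac12D(P\|R)\Big).
\end{equation}

Next we prove \eqref{eq:main}. Let $\beta_i(n)$ be the recipients in round $n$, and let
$$L_t=\prod_{n\le t}\prod_i\frac{r_{i\beta_i(n)}}{p_{i\beta_i(n)}} .$$
By the strong law of large numbers, $\frac1t\log L_t\to-D(P\|R)$ a.s. The expectation of $L_t\|z(t)\|^2$ equals the second moment of $\|z(t)\|$ for the algorithm run with $R$. By (ii) this is $O(\xi^t)$ for every $\xi>\xi(R,h)$. Markov's inequality and the Borel--Cantelli lemma show that a.s.\ $L_t\|z(t)\|^2\le t^2\xi^t$ for all large $t$. Together with \eqref{eq:err} this gives \eqref{eq:main}.

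For (i), let $f\in\1^\perp$. By \eqref{eq:phi},
$$f^\top\Phi^*(I-J)f\le f^\top\Phi^*(I)f\le\xi_{\rm gen}\|f\|^2 .$$
Hence $\Phi^*(I-J)\preceq\xi_{\rm gen}(I-J)$. Iterating and using \eqref{eq:eta} we get $\xi_{\rm gen}\ge\sigma^2$. Lemma \ref{lem:Z} thus applies to $Z=I-J$ and every $\xi>\xi_{\rm gen}$. Scaling $h$ does not change $\xi(P,h)$, so $\xi(P,\1)\le\xi_{\rm gen}$.

Now take $h=\pi$, and write $\|f\|_\pi^2=\sum_i\pi_if_i^2$ and $f_n=P_q^ne_j$. Since $P^\top\pi=\pi$, formula \eqref{eq:series} gives
\begin{equation}\label{eq:pi}
X(\xi)_{jj}=q^2\sum_{n\ge0}\xi^{-n-1}\big(\|f_n\|_\pi^2-\|Pf_n\|_\pi^2\big).
\end{equation}
By convexity, $\|f_{n+1}\|_\pi^2\le(1-q)\|f_n\|_\pi^2+q\|Pf_n\|_\pi^2$. Therefore
$$X(1)_{jj}\le q\sum_{n\ge0}\big(\|f_n\|_\pi^2-\|f_{n+1}\|_\pi^2\big)\le q\pi_j<\pi_j .$$
As $X(\xi)$ is continuous at $\xi=1>\sigma^2$, we conclude that $\xi(P,\pi)<1$.

It remains to prove (iii). The set $\mathcal P$ is open in its affine hull. The entries of $B(R)=(I-J)^{\otimes2}\mE_RK^{\otimes2}$ are polynomials in $R$, so $\varrho(R)=\rho(B(R))=e^{2\eta(R)}$ is a semialgebraic function on $\mathcal P$. A semialgebraic function is $C^1$ outside a closed null set, and the boundary of a semialgebraic set is null \cite{BCR}. So for almost every $P$, the gradient of $\varrho$ either is nonzero at $P$ or vanishes on a neighborhood of $P$.

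In the first case $\varrho(P)>0$, and $\eta$ has a negative derivative at $P$ in some direction. Since $D(P\|R)=O(\|R-P\|^2)$ as $R\to P$, formula \eqref{eq:etastar} gives $\eta_*(P)<\eta(P)$.

In the second case $\varrho$ equals a constant $c$ near $P$. For a real matrix $B$, the number $\rho(B)^2$ is both an eigenvalue and the spectral radius of $B\otimes B$. The polynomial $\det(c^2I-B(R)\otimes B(R))$ thus vanishes near $P$, hence on all of $\mathcal P$. So $\varrho\ge c$ on $\mathcal P$, and $P$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
For every real polynomial $f$ we have $\|f(P)e_j\|_\pi^2=\pi_j\sum_k\phi_k(j)^2f(\lambda_k)^2$. Substitute this into \eqref{eq:pi}. The terms with $k=1$ cancel, and summing the geometric series gives $X(\xi)_{jj}=\pi_jg_j(\xi)$. Hence $\xi_{\rm loc}=\xi(P,\pi)$.

For $-1\le\lambda\le\lambda_2$,
\begin{equation}\label{eq:sym}
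(1-q+q\lambda)^2+q^2(1-\lambda^2)=(1-q)^2+2q(1-q)\lambda+q^2\le\xi_{\rm sym}.
\end{equation}
So $\xi_{\rm sym}\ge\sigma^2$. If $\xi\ge\xi_{\rm sym}$ and $\xi>\sigma^2$, then $F(\xi;\lambda_k)\le1$ for $k>1$, and so $g_j(\xi)\le1-\pi_j<1$. This proves $\xi_{\rm loc}\le\xi_{\rm sym}$. For $N\ge3$ we have $\lambda_2>-1$, because $\tr P\ge0$. Then \eqref{eq:sym} shows that $(1-q+q\lambda)^2<\xi_{\rm sym}$ on $[-1,\lambda_2]$. Thus $\xi_{\rm sym}>\sigma^2$, and $\xi_{\rm loc}<\xi_{\rm sym}$ by continuity.

For the last claim we first check that
\begin{equation}\label{eq:xi1}
\xi_1=\inf\{\xi>\sigma^2:\ \bar g(\xi)\le1\}.
\end{equation}
On $(\sigma^2,\infty)$ the function $\bar g$ either vanishes or decreases strictly to $0$. If it takes the value $1$ there, both sides of \eqref{eq:xi1} are the point where it does. Otherwise $0\le\bar g<1$ there, the polynomial defining $\xi_1$ vanishes at $\sigma^2$, and both sides equal $\sigma^2$.

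If $P$ is symmetric, the numbers $g_j(\xi)$ form the diagonal of a polynomial in $P$. If the powers of $P$ have constant diagonal, then $g_j=\bar g$ for all $j$, and $\xi_{\rm loc}=\xi_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
We use Gauss--Radau quadrature, a standard way of bounding diagonal entries of matrix functions \cite{GM}. For each $j$, the measure $\nu=\sum_{k>1}\phi_k(j)^2\delta_{\lambda_k}$ on $[-1,\lambda_2]$ has moments $m_0,m_1,m_2$. The graph is not complete, so $\lambda_2\ge0$ by interlacing, and $(\lambda_2-\lambda)\,d\nu$ has positive mass $\lambda_2m_0-m_1$. Its barycenter is $\theta$, so $\theta\in[-1,\lambda_2)$. By the Cauchy--Schwarz inequality,
$$0<\omega=\frac{\big(\int(\lambda_2-\lambda)\,d\nu\big)^2}{\int(\lambda_2-\lambda)^2\,d\nu}\le m_0 .$$
The measures $\nu$ and $\nu'=(m_0-\omega)\delta_{\lambda_2}+\omega\delta_\theta$ give the same integrals to $1$, $\lambda_2-\lambda$ and $\lambda(\lambda_2-\lambda)$, hence to all quadratic polynomials.

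As in the previous proof, $\int F(\xi_{\rm sym};\lambda)\,d\nu'\le m_0<1$, so $\xi_{\rm reg}<\xi_{\rm sym}<1$. Let $\xi\in(\xi_{\rm reg},1)$. Let $f$ be the polynomial of degree at most two that agrees with $F$ at $\lambda_2$ and is tangent to $F$ at $\theta$. For $\lambda\in[-1,\lambda_2]$, the interpolation error $F(\lambda)-f(\lambda)$ is $\frac16(\lambda-\lambda_2)(\lambda-\theta)^2$ times a value of $F'''$ on this interval. It is nonpositive by Lemma \ref{lem:F}. Therefore
$$g_j(\xi)=\int F\,d\nu\le\int f\,d\nu=\int f\,d\nu'=\int F\,d\nu'\le1,$$
and $\xi_{\rm loc}\le\xi$.
\end{proof}

We now turn to the conjecture. A large second moment alone does not refute it, since the moment could be produced by rare events. The next proposition rules this out on sufficiently good expanders, by showing that $z(t)$ stays spread over the graph.

\begin{prop}\label{prop:lower}
For every $q\ne1/2$ there is $\delta\in(0,1)$ with the following property. Let $P$ describe the uniform choice of a neighbor on a connected simple $d$-regular graph with $d\ge1/\delta$. Suppose that $\|P-P_0\|\le\delta$ for some symmetric, positive semidefinite, stochastic matrix $P_0$ with entries at most $2/N$. Let $Q$ be a quadratic form such that
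$$\|z\|^2\le Q(z)\le\Lambda\|z\|^2,\qquad\mE Q(K^\top z)\ge\zeta Q(z)\qquad(z\in\1^\perp),$$
where $1/4\le\zeta\le1$. Then for every nonconstant $x(0)$,
$$\liminf_{t\to\infty}\frac1t\log\|z(t)\|\ge\frac12\log\zeta-C'N^{-1/8}\log N\qquad a.s.,$$
where $C'$ depends only on $q$, $d$ and $\Lambda$.
\end{prop}

\begin{proof}
Below, $C$ denotes absolute constants and $C'$ denotes constants depending on $q,d,\Lambda$. Powers and absolute values of vectors are taken entrywise.

\emph{Step 1: the inverse of $K$.} Let $\Delta$ be the largest number of steps that an orbit of the map $i\mapsto\beta_i$ needs to reach a cycle. Suppose that $\|Kf\|_\infty\le1$, that is, $|(1-q)f_i+qf_{\beta_i}|\le1$ for all $i$. The map permutes the vertices that lie on cycles, so the triangle inequality for the maximum norm gives $|f_i|\le|1-2q|^{-1}$ on these vertices. At the other vertices we use $|f_i|\le(1+|f_{\beta_i}|)/(1-q)$. It follows that $K$ is invertible and
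$$\|K^{-1}\|\le\frac{\sqrt N}{|1-2q|}\Big(\frac2{1-q}\Big)^{\Delta}.$$
If an orbit $i_0,i_1,\dots$ needs more than $n$ steps, then $i_0,\dots,i_{n+1}$ are distinct, so none of $i_1,\dots,i_n$ chose its predecessor. Revealing the choices one at a time gives $\mP(\Delta>n)\le N(1-1/d)^n$. Hence the variable $W=\log\Lambda+2\log\|K^{-1}\|\ge0$ satisfies
\begin{equation}\label{eq:W}
\mE W^2\le C'\log^2N .
\end{equation}
Invertibility also shows that $z(t)\ne0$ for all $t$.

\emph{Step 2: spreading.} Let $\tau(z)=\|z\|_4^4/\|z\|^4\le1$. Fix a unit vector $z\in\1^\perp$, and put $\tau=\tau(z)$, $T=\max(\tau,\delta^{-2}N^{-1})$ and $z'=K^\top z$.

The matrix $P-P_0$ has norm at most $\delta$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By the Riesz--Thorin theorem its norm on $\ell^4$ is at most $\sqrt{2\delta}$. The entries of $P_0z^2$ are at most $2/N$, and those of $P_0|z|$ are at most $2/\sqrt N$. Therefore
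\begin{equation}\label{eq:small}
\|Pz^2\|\le3\delta T^{1/2},\qquad\|Pz\|_4\le\big\|P|z|\big\|_4\le4\delta^{1/2}T^{1/4}.
\end{equation}

Write $z'=(1-q)z+qy+qPz$ with $y=\sum_iz_i\eps_i$. Each $y_j$ is a sum of independent centered terms, so
$$\mE y_j^2\le(Pz^2)_j,\qquad|\mE y_j^3|\le(P|z|^3)_j,\qquad\mE y_j^4\le(Pz^4)_j+3(Pz^2)_j^2 .$$
With the notation $s_k=(1-q)^k+q^k$ we obtain
$$\mE\|(1-q)z+qy\|_4^4\le s_4\tau+6\langle z^2,Pz^2\rangle+4\langle P|z|,|z|^3\rangle+3\|Pz^2\|^2 .$$
We bound the last three terms by H\"older's inequality and \eqref{eq:small}, and we add the vector $qPz$ by Minkowski's inequality. This gives
\begin{equation}\label{eq:four}
\mE\|z'\|_4^4\le(s_4+C\sqrt\delta)\,T .
\end{equation}

For any vector $f$ and any symmetric matrix $Y$ we have
\begin{equation}\label{eq:var}
\Var\sum_iz_i\eps_i^\top f\le\langle Pz^2,f^2\rangle,\qquad\Var\sum_{i\ne k}z_iz_k\eps_i^\top Y\eps_k\le2\|Y\|^2\|Pz^2\|^2 .
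\end{equation}
To see this, put $S=\sum_iz_i^2C_i$, so that $0\preceq S\preceq\dg(Pz^2)$. The first variance is $f^\top Sf$. In the second sum, different unordered pairs give uncorrelated terms. Its variance is thus $2\sum_{i\ne k}z_i^2z_k^2\tr(C_iYC_kY)\le2\tr(SYSY)\le2\|Y\|^2\|S\|_F^2$.

Next, expand
\begin{equation}\label{eq:norm}
\|z'\|^2=s_2\|z\|^2+2q(1-q)\sum_iz_iz_{\beta_i}+q^2\sum_{i\ne k}z_iz_k\,e_{\beta_i}^\top e_{\beta_k}.
\end{equation}
Since $\|p_i\|^2=1/d$ and $\eps_i^\top p_i=0$, the two sums equal
$$z^\top Pz+\sum_iz_i\eps_i^\top z\qquad\text{and}\qquad\|Pz\|^2-\frac1d+2\sum_iz_i\eps_i^\top Pz+\sum_{i\ne k}z_iz_k\eps_i^\top\eps_k .$$
Both have mean at least $-\delta$. By \eqref{eq:small} and \eqref{eq:var}, both have variance at most $C\delta T$.

As $s_4<s_2^2$, we can fix $s\in(\sqrt{s_4},s_2)$ depending only on $q$. For $2\delta<s_2-s$, Chebyshev's inequality and \eqref{eq:four} yield
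$$\mE\tau(z')\le\frac{\mE\|z'\|_4^4}{s^2}+\mP(\|z'\|^2<s)\le\left(\frac{s_4+C\sqrt\delta}{s^2}+\frac{C\delta}{(s_2-s-2\delta)^2}\right)T .$$
We now fix $\delta=\delta(q)$ so small that the factor in parentheses is a number $\chi<1$. Then $\mE\tau(z')\le\chi\tau(z)+\delta^{-2}N^{-1}$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:spread}
\limsup_{t\to\infty}\frac1t\sum_{n<t}\tau(z(n))\le\frac1{(1-\chi)\delta^2N}\qquad a.s.
\end{equation}

\emph{Step 3: the growth of $Q$.} Represent $Q$ by a symmetric matrix $Y$ with $Y\1=0$, so that $\|Y\|\le\Lambda$. For $z$ and $z'$ as above,
$$Q(z')=Q(P_qz)+2q\sum_iz_i\eps_i^\top YP_qz+q^2\sum_iz_i^2\eps_i^\top Y\eps_i+q^2\sum_{i\ne k}z_iz_k\eps_i^\top Y\eps_k .$$
We have $\|Pz^2\|_\infty\le\|Pz^2\|\le\sqrt\tau$ and $\|\eps_i\|^2\le2$. By \eqref{eq:var} and independence, the three sums have variances at most $\Lambda^2\sqrt\tau$, $4\Lambda^2\tau$ and $2\Lambda^2\tau$. By Chebyshev's inequality, the event
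$$\mathcal B=\{Q(z')<(1-N^{-1/8})\zeta Q(z)\}$$
has probability at most $C'N^{1/4}\sqrt\tau$. We always have $\log(Q(z')/Q(z))\ge-W$. Using this on $\mathcal B$, with \eqref{eq:W} and the Cauchy--Schwarz inequality, we get
$$\mE\log\frac{Q(z')}{Q(z)}\ge\log\zeta+\log(1-N^{-1/8})-C'N^{1/8}\tau(z)^{1/4}\log N .$$
For a fixed graph, the increments of $\log Q(z(t))$ are bounded. So the martingale strong law lets us replace them by their conditional means in time averages. By \eqref{eq:spread} and concavity, the time averages of $\tau(z(n))^{1/4}$ have upper limit at most $C'N^{-1/4}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Our graphs consist of two halves that differ only locally. Where one half has a hexagon, the other has two triangles.

\emph{Step 1: the graphs.} Let $a_*$ and $b_*$ be the values of $a_\xi$ and $b_\xi$ at $\xi=s_2=(1-q)^2+q^2$. Then $a_*b_*=1$ and $0<a_*<1<b_*$. Fix
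$$\mu_*\in(a_*^2,a_*).$$
Let $\ell\equiv1\pmod4$ be a large prime and $m=\lfloor\ell(1-\mu_*)/(1+\mu_*)\rfloor$. Let $U$ be the set of nonzero points on $m$ distinct lines through the origin of $\mathbb F_\ell^2$.

Let $G_1$ be the Cayley graph, with loops, of $\mathbb Z_2\times\mathbb F_\ell^2$ with connection set $(\{0\}\times\mathbb F_\ell^2)\cup(\{1\}\times U)$. A nontrivial character of $\mathbb F_\ell^2$ sums to $\ell-m$ or $-m$ over $U$. So $G_1$ has the eigenvalues $\ell^2\pm m(\ell-1)$, belonging to the characters of $\mathbb Z_2$, and its other eigenvalues have modulus at most $\ell$.

By \cite{LPS}, there are arbitrarily large simple $(\ell+1)$-regular Cayley graphs in which all eigenvalues but one have modulus at most $2\sqrt\ell$. Let $G_2$ be any of them. Let $G_0$ be the graph whose adjacency matrix is the Kronecker product of those of $G_1$ and $G_2$. It is simple and vertex-transitive, with degree $d_0=(\ell^2+m(\ell-1))(\ell+1)$.

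To obtain $G$, replace every vertex of $G_0$ by a copy of $\mathbb Z_6$, called a cell, and join adjacent cells completely. In the cells with $\mathbb Z_2$-coordinate $0$, add the edges $\{k,k+2\}$, which form two triangles. In the other cells, add the edges $\{k,k+1\}$, which form a hexagon. Let $u_i=1$ on the first half and $u_i=-1$ on the second. The graph $G$ is simple and regular of degree $d=6d_0+2$. Its automorphisms preserving $u$ act transitively on each half.

Let $P$ be its adjacency matrix divided by $d$. On the functions that are constant on cells, $P$ has the eigenvalues $(6\lambda+2)/d$, where $\lambda$ runs over the spectrum of $G_0$. On the functions supported in one cell and summing to zero, $dP$ has the eigenvalues
\begin{equation}\label{eq:cells}
2,-1,-1,-1,-1\quad\text{(triangles)},\qquad1,1,-1,-1,-2\quad\text{(hexagon)}.
\end{equation}
In Steps 1 and 2, all limits are taken as $\ell\to\infty$ and are uniform in $G_2$. We have $Pu=\mu u$ with $\mu\to\mu_*$, and
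\begin{equation}\label{eq:P0}
\|P-P_0\|\to0,\qquad\text{where }P_0=J+\mu uu^\top/N .
\end{equation}
In particular $G$ is connected for large $\ell$. Since $\mu_*<a_*$, we also have $\sigma^2\to(1-q+q\mu_*)^2<s_2$.

For fixed $\xi$ near $s_2$, it follows that $\bar g(\xi)\to q^2/(\xi-(1-q)^2)$. This limit is strictly decreasing and equals $1$ at $s_2$. By \eqref{eq:xi1}, $\xi_1\to s_2$, and $\bar g(\xi_1)=1$ for large $\ell$. From now on $\xi=\xi_1$ and $M=M(\xi_1)$.

\emph{Step 2: the second moment.} The matrix $M$ commutes with the automorphisms of $G$, so it preserves the span of $\1$ and $u$. We compute it on this span. With $A_n=P_q^n-J$, and with $\circ$ denoting the entrywise product, \eqref{eq:M} reads
$$M=q^2\sum_{n\ge0}\xi^{-n-1}\big(P(A_n\circ A_n)-(PA_n)\circ(PA_n)\big).$$
For symmetric $A$, the vector $(A\circ A)\1$ is the diagonal of $A^2$. Using $\1^\top P=\1^\top$ and $u^\top P=\mu u^\top$ we get
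$$\1^\top M\1=N\bar g(\xi_1)=N,\qquad\1^\top Mu=N\alpha_1,\qquad u^\top M\1=N\alpha_\mu,$$
where
$$\alpha_c=\frac1N\sum_ju_j\sum_{k>1}\phi_k(j)^2F_c(\lambda_k).$$
Choose each $\phi_k$ either constant on cells, or supported in one cell with zero sum. Since $G_0$ is vertex-transitive, the first kind contributes to the inner sum an amount independent of $j$, and this cancels against $u$. There are $N/12$ cells of each type, so \eqref{eq:cells} gives
$$\alpha_c=\frac{F_c(2/d)-2F_c(1/d)+2F_c(-1/d)-F_c(-2/d)}{12}.$$
This is $d^{-3}$ times the third divided difference of $F_c$ at the points $\pm1/d,\pm2/d$. Hence $\alpha_c=F_c'''(\lambda)/(6d^3)$ for some $|\lambda|\le2/d$. Since $a_*^2<\mu_*<1<b_*^2$, Lemma \ref{lem:F} shows that $d^3\alpha_1$ and $d^3\alpha_\mu$ both converge to positive limits.

Put $\kappa=u^\top Mu/N$. Then
$$M\1=\1+\alpha_\mu u,\qquad Mu=\alpha_1\1+\kappa u,\qquad1-\kappa=\frac2N\sum_{i,j:\,u_i\ne u_j}M_{ij}.$$
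The term $n=0$ of \eqref{eq:M} gives $M_{ij}\ge q^2p_{ij}(1-p_{ij})\ge q^2p_{ij}/2$. Therefore $q^2(1-\mu)/2\le1-\kappa\le2$. Define
$$v=\1+\frac{\alpha_\mu}{1-\kappa}\,u,\qquad\text{so that}\qquad Mv-v=\frac{\alpha_1\alpha_\mu}{1-\kappa}\,\1 .$$
For large $\ell$ the entries of $v$ lie in $[1/2,3/2]$. The form $Q=2Q_v$ then satisfies
$$\|z\|^2\le Q(z)\le\frac{3\|z\|^2}{\xi_1-\sigma^2}\le\Lambda\|z\|^2\qquad(z\in\1^\perp),$$
with $\Lambda$ depending only on $q$. By Lemma \ref{lem:Q} there is $c_q>0$, depending only on $q$, such that for large $\ell$,
\begin{equation}\label{eq:excess}
\mE Q(K^\top z)\ge\zeta Q(z),\qquad\text{where }\zeta=\xi_1+c_qd^{-6}\in[1/4,1].
\end{equation}

\emph{Step 3: conclusion.} Fix $\ell$ so large that all of the above holds and, by \eqref{eq:P0}, Proposition \ref{prop:lower} applies for every choice of $G_2$. This fixes $d$. By \eqref{eq:err} and \eqref{eq:excess}, a.s.
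$$\liminf_{t\to\infty}\frac1t\log\err(t)\ge\frac12\log\xi_1+\frac12\log(1+c_qd^{-6})-C'N^{-1/8}\log N .$$
The theorem follows with $c=\frac14\log(1+c_qd^{-6})$, for all sufficiently large $G_2$.
\end{proof}

\begin{remark}\label{rem:half}
Inequality \eqref{eq:excess} also holds for $q=1/2$, so $\eta>\frac12\log\xi_1$ on the corresponding graphs. We make no almost sure claim for this value, because $K$ can be singular. This matters: on a hypercube, pairing the vertices along each coordinate in turn gives exact consensus when $q=1/2$, and this pattern occurs eventually.
\end{remark}

\section{Examples}\label{sec:ex}

The following comparisons are analytic and use no simulation.

On the star with $N\ge3$ vertices, center $1$ and uniform recipients, the test vector $e_1-\1/N$ gives $\xi_{\rm gen}\ge(q^2-o(1))N$. The general bound of \cite{GK} thus tends to $+\infty$. Here $\lambda_2=0$, so Theorem \ref{thm:rev} gives $\gamma<\frac12\log s_2<0$ for every $N$.

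Next take $q=1/2$ and $4$-regular graphs with $N\to\infty$ and $\lambda_2\to\sqrt3/2$, which is the typical behavior of random ones \cite{F}. In Corollary \ref{cor:reg}, $\theta\to-1/(2\sqrt3)$ and $\omega\to3/4$. Solving the quadratic equation, we find that $\frac12\log\xi_{\rm reg}$ tends to about $-0.058$, whereas $\frac12\log\xi_{\rm sym}$ tends to about $-0.035$. For comparison, $\eta\ge\log\lambda_{q,2}$, which tends to about $-0.069$.

Our last example is a complete network with one slow agent. The second moment is then dominated by the unlikely event that this agent stays silent for unusually many rounds. Changing $P$ to $R$ corrects for this.

\begin{prop}\label{prop:slow}
Let each agent $i\ne1$ choose its recipient uniformly from all $N$ agents. Let agent $1$ do the same with probability $p\in(0,1)$, and choose itself otherwise. Suppose that $p$ is so small that $p+(1-p)(1-q)^2\le(1-q)^2/s_2$. Then
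$$\liminf_{N\to\infty}\eta(P)\ge\frac12\log\big(1-pq(2-q)\big),\qquad\limsup_{N\to\infty}\eta_*(P)\le p\log(1-q).$$
\end{prop}

For $q=1/2$ and $p=1/3$ the two values are about $-0.144$ and $-0.231$. As $p\to0$, the ratio of the second to the first tends to $-2\log(1-q)/(q(2-q))$, which is unbounded as $q\to1$.

\begin{proof}
Let $R=J+(1-r)e_1(e_1-\1/N)^\top$ be the same matrix with $r\in(0,1)$ in place of $p$, and put $\psi(r)=1-rq(2-q)$. Let $z\in\1^\perp$ and $z'=K^\top z$, with $K$ drawn according to $R$. Then
$$z_1'=\big(1-q+q1_{\{\beta_1=1\}}\big)z_1+q\sum_{i\ne1}z_i1_{\{\beta_i=1\}}.$$
The last sum is independent of $\beta_1$, with mean $-z_1/N$ and variance at most $\|z\|^2/N$. Hence
$$\mE(z_1')^2=\big(\psi(r)+O(1/N)\big)z_1^2+V,\qquad0\le V\le\|z\|^2/N .$$
For $r=p$, iterating this and using \eqref{eq:eta} proves the first claim.

The identity \eqref{eq:norm} holds for any recipients, and it gives
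$$\mE\|z'\|^2\le s_2\|z\|^2+2q(1-q)z^\top Rz+q^2\|R^\top z\|^2\le s_2\|z\|^2+z_1^2 .$$
So the form $Q(z)=\|z\|^2+\sqrt N z_1^2$ satisfies $\mE Q(z')\le\big(\max(s_2,\psi(r))+O(N^{-1/2})\big)Q(z)$, and this factor bounds $e^{2\eta(R)}$.

Put $n_p=p+(1-p)(1-q)^2$ and choose $r=p/n_p$. Then $\psi(r)=(1-q)^2/n_p\ge s_2$. The matrices $P$ and $R$ differ only in the first row, and the log-sum inequality gives
$$D(P\|R)\le p\log\frac pr+(1-p)\log\frac{1-p}{1-r}=\log n_p-2(1-p)\log(1-q).$$
Thus $\log\psi(r)+D(P\|R)\le2p\log(1-q)$, and \eqref{eq:etastar} proves the second claim.
\end{proof}

\section{Summary and future plans}\label{sec:conc}

The bound of \cite{GK} for transitive networks extends to every irreducible message probability matrix, once its defining condition is imposed at each vertex separately. Optimizing the vertex weights recovers $\eta$, and changing the message probabilities can take the bound below $\eta$. Averaging the condition over the vertices is not valid, even for regular graphs.

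Three questions remain open. We have bounded the cost of evaluating \eqref{eq:main} for given $R$ and $h$, but not the cost of finding the best pair. Our counterexamples have large degree and a small margin, and we do not know whether cubic counterexamples exist. Finally, we have not decided whether $\gamma\le\frac12\log\xi_1$ holds a.s.\ for all regular graphs at the single value $q=1/2$, see Remark \ref{rem:half}.

\end{document}
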